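# The excess risk forced by unknown noise rates is governed by the two largest class probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Bakshi and Maity (2023) showed that, with known class probabilities and unknown noise rates, the Bayes classifier is guaranteed to be identified only in balanced binary problems. We determine how much accuracy is lost in all other problems. For every number of classes, every vector of class probabilities and every bound $\rho$ on the noise rates, we find the minimax excess risk up to universal constants. For two classes we find it exactly, and its largest value is $(5\sqrt5-11)/2\approx0.09$. For three or more balanced classes it is $\rho/4+O(\rho^2)$, uniformly in the number of classes. For $\rho\le1/4$, a shifted form of empirical risk minimization attains the optimal order without using the noise rates.

## 1 Introduction

We study classification from corrupted labels. A feature $X\in\mathcal X$ has a clean label $Y\in[K]=\{1,\dots,K\}$, and the training data are independent copies of $(X,Y')$, where $Y'$ is a noisy version of $Y$. The target is the Bayes classifier of the clean label,
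$$f_P^\star(x)\in\arg\max_{k\in[K]}P(Y=k\mid X=x).$$

If $P_{Y'\mid Y}$ is known, a corrected loss recovers $f^\star_P$ (Natarajan et al., 2013; Patrini et al., 2017). Without that knowledge, the peer loss of Liu and Guo (2020) recovers $f_P^\star$ for two balanced classes. For two arbitrary classes its excess risk is at most $|P(Y=1)-P(Y=2)|$. Bakshi and Maity (2023) showed that identification can fail in every case except the balanced binary one, even when $P_Y$ is known. Their theorem does not say how much the failure costs, or whether balanced multiclass problems remain unidentified under mild noise. Appendix A discusses further work.

We answer both questions. Our contributions are as follows.

- We determine the unavoidable excess risk up to universal constants, jointly in $K$, $P_Y$ and the noise level. The theorem of Bakshi and Maity describes the zeros of our formula.
- We find the exact value for two classes, and the exact leading term for balanced multiclass problems.
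- We give explicit classifiers of optimal order, together with a criterion for local identifiability at a given distribution.

## 2 The minimax excess risk

Let $\mathcal X$ be a measurable space with measurable singletons and at least $K+1$ points. We consider distributions $Q$ of $(X,Y,Y')$ with *instance independent* noise:
$$Q(Y'=k'\mid Y=k,X=x)=\epsilon_Q(k',k).\tag{1}$$
The noise matrix $E_Q=[\epsilon_Q(k',k)]$ is column stochastic. Given $\rho\in(0,1]$, call a column stochastic matrix *admissible* if its determinant is positive and its diagonal entries are at least $1-\rho$.

Fix class probabilities $p_1\ge\dots\ge p_K>0$. Let $\mathcal P(K,p,\rho)$ be the set of all $Q$ that satisfy (1), have $Q_Y=p$, and have an admissible noise matrix. For $P$ in this set, the distributions that cannot be told apart from $P$ form the class
$$\mathcal Q_P=\{Q\in\mathcal P(K,p,\rho):Q_{X,Y'}=P_{X,Y'}\}.$$
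For $\rho=1$ this is the class $\mathcal Q(K,p)$ of Bakshi and Maity (2023).

Write $\eta^Q_k(x)=Q(Y=k\mid X=x)$. A randomized classifier $g$ assigns a probability vector to each $x$, and its excess risk is
$$\mathcal R_Q(g)=\mathbb E\big[\max_k\eta^Q_k(X)-g(X)^\top\eta^Q(X)\big].$$
We study
$$V(K,p,\rho)=\sup_{P\in\mathcal P(K,p,\rho)}\ \inf_g\ \sup_{Q\in\mathcal Q_P}\mathcal R_Q(g).\tag{2}$$
Here $g$ may depend on $p$, $\rho$ and the whole distribution $P_{X,Y'}$. Consequently $V$ is also a lower bound on the worst-case expected excess risk of every learner at every sample size. Indeed, averaging a learner over its sample gives one randomized classifier, which is the same for all $Q\in\mathcal Q_P$.

Put
$$q=1-p_1,\qquad\delta=p_1-p_2,\qquad\tau=1-p_1-p_2,\qquad\gamma=(1-2\rho)_+ .$$
Let $\theta=\tau/\max\{\tau,\gamma\}$, with $\theta=0$ when $\tau=0$, and define
$$\Phi=\rho\,q\,(\delta+\theta).$$
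The following theorem is proved in Appendix B.

**Theorem 2.1 (Minimax excess risk).**

(a) *For all $K\ge2$, all $p$ and all $\rho\in(0,1]$,*
$$\tfrac1{36}\,\Phi\ \le\ V(K,p,\rho)\ \le\ 40\,\Phi .$$

(b) *For $K=2$, all $p$ and all $\rho\in(0,1]$,*
$$V(2,p,\rho)=\frac{\delta(1-\delta)}{\big(\sqrt{1+c}+\sqrt{\delta+c}\,\big)^2},\qquad\text{where } c=\frac{p_1\gamma}{\rho}.$$

(c) *For $K\ge3$, $p=\mathbf 1_K/K$ and $\rho<1/2$,*
$$\frac\rho4\ \le\ V(K,p,\rho)\ \le\ \frac{\rho}{4(1-2\rho)} .$$

### 2.1 The identifiable cases

We have $\Phi=0$ exactly when $K=2$ and $p=(1/2,1/2)$. Theorem 2.1 therefore recovers the dichotomy of Bakshi and Maity (2023, Theorem 2.1) and extends it to every $\rho>0$.

The negative half of that dichotomy has to be read as a statement about the worst $P$. For example, suppose that $X=Y=Y'$ and the $p_k$ are distinct. For $Q\in\mathcal Q_P$, both $E_Q$ and $E_Q^{-1}$ are then stochastic, so $E_Q$ is a permutation matrix. It fixes $p$, and hence $\mathcal Q_P=\{P\}$.

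It is thus natural to ask which individual distributions are identified. Say that the Bayes classifier is *locally identified* at $P$ if one classifier is Bayes for all $Q\in\mathcal Q_P$ with $E_Q$ in some neighbourhood of $E_P$. The next result, proved in Appendix D, settles this in the interior of the model.

**Proposition 2.2 (Local identifiability).** *Let $P\in\mathcal P(K,p,\rho)$ and $\eta=\eta^P$. Suppose that $E_P$ has positive entries and diagonal entries larger than $1-\rho$, and that $\operatorname{ess\,inf}\min_k\eta_k(X)>0$. Let $\eta_{(1)}\ge\eta_{(2)}$ be the two largest entries of $\eta$. The Bayes classifier is locally identified at $P$ if and only if, for some $c_0>0$,*
$$\eta_{(1)}(X)-\eta_{(2)}(X)\ge c_0\|\eta(X)-p\|_1\quad\text{almost surely.}\tag{3}$$

For two balanced classes, (3) is an identity with $c_0=1$. In every other case, the simplex contains points other than $p$ at which the two largest entries tie. Condition (3) fails whenever the support of $\eta(X)$ contains such a point.

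### 2.2 The non-identifiable cases

For two classes, the loss is never large. If $\rho\ge1/2$ and $u=\sqrt\delta$, part (b) reads $V=u^2(1-u)/(1+u)$. This is maximized at $u=(\sqrt5-1)/2$, so
$$\max_{p,\rho}V(2,p,\rho)=\frac{5\sqrt5-11}{2}\approx0.0902 .$$

For $K\ge3$ there is a transition at $\rho=1/2$. Once $\rho\ge1/2$, the value $V$ has order $1-p_1$, which is the error of always predicting the largest class. For two equal classes and a rare third class of probability $\tau$, the value has order $\rho\tau$ when $\rho\le1/4$. When $\rho\ge1/2$ it is at least $1/144$, however small $\tau>0$ is.

For balanced classes and $K\ge3$, the construction of Bakshi and Maity permutes the labels, which is impossible when $\rho<1/2$. Part (c) shows that non-identifiability persists, at a cost that does not depend on $K$ to first order.

For moderate noise, the optimal order is attained by empirical risk minimization (ERM) with a shifted loss. Let $\hat p'_k$ be the observed frequency of the noisy label $k$, and minimize
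$$L_n(f)=\frac1n\sum_{i=1}^n\Big[\mathbb 1\{f(X_i)\ne Y_i'\}+\hat p'_{f(X_i)}-p_{f(X_i)}\Big]\tag{4}$$
over a class $\mathcal F$. With $p'=P_{Y'}$, the population version is
$$L(f)=P(f(X)\neq Y')+\mathbb E\big[p'_{f(X)}-p_{f(X)}\big].$$
The following lemma is proved in Appendix D.

**Lemma 2.3 (Shifted ERM).** *Let $\rho\le1/4$ and $P\in\mathcal P(K,p,\rho)$. Every classifier $f$ satisfies*
$$\mathcal R_P(f)\le40\,\Phi+2\{L(f)-L(f_P^\star)\}.$$
*If $\mathcal F$ is finite and contains $f_P^\star$, then a minimizer $\hat f$ of (4) satisfies*
$$\mathbb E\,\mathcal R_P(\hat f)\le40\,\Phi+14\sqrt{\log(2|\mathcal F|)/n}.$$

The objective (4) uses neither $E_P$ nor $\rho$. Appendix C relates it to the peer loss and to weighted ERM. For $\rho>1/4$, the proof of Theorem 2.1 gives two simple rules, one of which has optimal order.

## 3 Discussion

Up to universal constants, the worst-case cost of unknown noise rates depends only on the noise level and the two largest class probabilities. It has two sources: the imbalance between those two classes, and the total mass of the remaining classes. The second is amplified as the noise level approaches $1/2$.

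We have not optimized the constants in Theorem 2.1(a), and we do not obtain an exact formula for $K\ge3$. Since $V$ is a worst-case quantity, a particular distribution may be much easier, as Section 2.1 illustrates.

## A Related work

**Identification of the noise rates** is usually obtained from anchor point or irreducibility assumptions (Scott et al., 2013; Katz-Samuels et al., 2019). Reeve and Kabán (2019) give minimax rates under assumptions of this kind, and de Juan et al. (2026) give recent guarantees for estimating the noise matrix. Cannings et al. (2020) study noise that preserves the Bayes classifier. Theorem 2.1 assumes nothing about the clean distribution beyond its class probabilities.

**Learning without the noise rates** is the closest line of work. For two classes, the balanced error can be minimized from noisy labels alone (Menon et al., 2015). Liu and Guo (2020, Theorem 3) bound the excess risk of the binary peer rule by $\delta$. Theorem 2.1(b) replaces this upper bound on $V$ by its exact value. Our model comes from Bakshi and Maity (2023), as does the rank-one perturbation in Step 3 of Section B.2.2.

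**Irreducible error** has been studied for instance dependent noise. Im and Grigas (2023) show that it is proportional to the noise level in binary problems. Zhu et al. (2024) give nearly matching multiclass bounds in terms of a relative signal strength. Neither model fixes $P_Y$, and their lower bounds do not apply to the smaller class considered here.

Our lower bounds use the two-point method (Le Cam, 1973), with two identical observed distributions. The randomization in Section B.1, which equalizes the regret at the two ends of an interval, is due to Manski (2007).

## B Proof of Theorem 2.1

Write $a_k(x)=P(Y'=k\mid X=x)$. For $Q\in\mathcal Q_P$, abbreviate $E=E_Q$ and $\eta=\eta^Q$. Then
$$a=E\eta,\qquad p'=Ep,\qquad\mathbb E\,\eta(X)=p .$$
Pointwise statements are understood to hold $P_X$-almost surely, and $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

The value $V$ is nondecreasing in $\rho$, because both suprema in (2) run over larger sets as $\rho$ grows. If a column stochastic $E$ has diagonal entries at least $1-\rho$, then
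$$\|(E-I)v\|_1\le2\rho\|v\|_1\qquad\text{for all }v\in\mathbb R^K.\tag{5}$$
For $\rho<1/2$, this makes $I+t(E-I)$ invertible for all $t\in[0,1]$. The condition $\det E>0$ is then automatic.

We need two lemmas, both proved in Appendix D. The first gives all the lower bounds.

**Lemma B.1.** *Let $E,\tilde E$ be admissible with $Ep=\tilde Ep$. Let $\alpha^{i},\tilde\alpha^{i}\in[0,\infty)^K$, for $1\le i\le N\le K$, satisfy $E\alpha^i=\tilde E\tilde\alpha^i$. Suppose that $\sum_i\alpha^i\le p$ and $\sum_i\tilde\alpha^i\le p$ coordinatewise. Then, for every $w\in[0,1]$,*
$$V\ge\sum_{i=1}^NJ_w(\alpha^i,\tilde\alpha^i),$$
*where*
$$J_w(\alpha,\tilde\alpha)=\min_{k}\big\{w(\|\alpha\|_\infty-\alpha_k)+(1-w)(\|\tilde\alpha\|_\infty-\tilde\alpha_k)\big\}.$$

For the second lemma, define
$$v=\eta-p,\qquad T=\sum_{k\ge3}\eta_k,\qquad U=\sum_{k\ge3}|v_k|,\qquad H=(a_1-p_1')-(a_2-p_2').$$
The function $H$ depends only on $P_{X,Y'}$.

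**Lemma B.2.** *For every $Q\in\mathcal Q_P$ we have $\mathbb ET=\tau$, $\mathbb EU\le2\tau$ and $\mathbb E\|v\|_1\le4q$. Moreover, there is a constant $\lambda_Q\in[1-2\rho,1]$ such that*
$$H=\lambda_Q(\eta_1-\eta_2-\delta)+\xi,\qquad|\xi|\le2\rho U.\tag{6}$$
*If $K=2$, then $\lambda_Q=\det E_Q>0$ and $\xi=0$.*

### B.1 The binary classification case

We prove part (b). If $\delta=0$, then by (6) the sign of $H$ gives a Bayes classifier for every $Q\in\mathcal Q_P$, so $V=0$. Assume from now on that $\delta>0$, and put
$$m=\frac{\delta}{(\sqrt{1+c}+\sqrt{\delta+c})^2},\qquad y_0=\sqrt{\frac{m\delta}{m+c}}\in(0,1),\qquad\beta=\frac c{1+c}=\frac{\gamma}{\gamma+\rho/p_1}.$$
We must show that $V=m(1-\delta)$. Both bounds rest on the identity
$$m(1+y)(y+\delta)-y(\delta-cy)=(m+c)(y-y_0)^2 .\tag{7}$$

To check it, note that the left side is $(m+c)y^2-\{\delta-m(1+\delta)\}y+m\delta$. With $M=\delta/m$, its discriminant is
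$$m^2\{M^2-2(1+\delta+2c)M+(1-\delta)^2\}.$$
The expression in braces has the roots $(\sqrt{1+c}\pm\sqrt{\delta+c})^2$, so the discriminant is zero. Since $M>1+\delta$, the double root is positive, and it therefore equals $y_0$.

**Upper bound.** Fix $P$. By (6),
$$y_Q:=\eta_2^Q-\eta_1^Q=-H/\lambda_Q-\delta .$$
If $H=0$ almost surely, all $Q\in\mathcal Q_P$ have the same posterior and there is nothing to prove. Otherwise $|H|\le2\lambda_Q$ shows that $\lambda_-:=\inf_Q\lambda_Q$ is positive. Put $y=-H/\lambda_--\delta$. As a limit of functions $y_Q$, it takes values in $[-1,1]$ and has mean $-\delta$.

We have $p_1'=\epsilon_Q(1,2)+\lambda_Qp_1$ and $0\le\epsilon_Q(1,2)\le\rho$. Hence $\lambda_Q\le\lambda_-+\rho/p_1$. Since $\lambda_-\ge\gamma$, it follows that $\lambda_-/\lambda_Q\in[\beta,1]$. Thus $y_Q=(\lambda_-/\lambda_Q)(y+\delta)-\delta$ lies between $y$ and
$$\tilde y=\beta(y+\delta)-\delta=\frac{cy-\delta}{1+c}.$$

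Predict class 1 if $y\le0$, in which case $\tilde y<0$ as well. Predict class 2 if $y>0$ and $\tilde y\ge0$. Both predictions are optimal for every $Q$.

In the remaining case $\tilde y<0<y$, predict class 2 with probability $g_2=y/(y-\tilde y)$. The conditional excess risk is $(y_Q)_+-g_2y_Q$, which is convex in $y_Q$. At both endpoints $y$ and $\tilde y$ it equals
$$\frac{y|\tilde y|}{y-\tilde y}=\frac{y(\delta-cy)}{y+\delta}\le m(1+y),$$
where the inequality is (7). In all cases the conditional excess risk is at most $m(1+y)$, whose mean is $m(1-\delta)$.

**Lower bound.** First let $\rho<1/2$. Take
$$E=\begin{bmatrix}1-\rho&\rho\\ \rho&1-\rho\end{bmatrix},\qquad\tilde E=\begin{bmatrix}1-\rho\delta/p_1&0\\ \rho\delta/p_1&1\end{bmatrix}.$$
Both are admissible, and $Ep=\tilde Ep$. They multiply vectors of coordinate sum zero by $\gamma$ and $\gamma+\rho/p_1$, respectively. Define
$$\mu=\frac{1-\delta}{1+y_0},\qquad\alpha=\frac\mu2\begin{bmatrix}1-y_0\\1+y_0\end{bmatrix},\qquad\tilde\alpha=\mu p+\beta(\alpha-\mu p).$$
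Since $\alpha-\mu p$ has coordinate sum zero, $E\alpha=\tilde E\tilde\alpha$. Also $\alpha_1\le\alpha_2=p_2$ and $\mu\le1$, so both vectors lie between $0$ and $p$.

We have $\alpha_2-\alpha_1=\mu y_0$ and $\tilde\alpha_2-\tilde\alpha_1=\mu\tilde y_0$, where $\tilde y_0=(cy_0-\delta)/(1+c)$. Setting $y=y_0$ in (7) shows that $\tilde y_0<0$. Lemma B.1 with $w=|\tilde y_0|/(y_0-\tilde y_0)$, followed by (7), gives
$$V\ge\mu\,\frac{y_0|\tilde y_0|}{y_0-\tilde y_0}=\mu\,m(1+y_0)=m(1-\delta).$$

For $\rho\ge1/2$ we have $c=0$. The lower bound then follows from monotonicity, by letting the noise level increase to $1/2$. ∎

### B.2 The multiclass classification case

#### B.2.1 The balanced case

We prove part (c).

**Lower bound.** Let $Ce_k=e_{k+1}$, with indices modulo $K$. The matrices
$$E=(1-\rho)I+\rho C,\qquad\tilde E=(1-\rho)I+\rho C^{-1}$$
are admissible, fix $p$, and commute. For $k\in[K]$, put $h^k=(e_k+e_{k+1})/(2K)$, $\alpha^k=\tilde Eh^k$ and $\tilde\alpha^k=Eh^k$. Then $E\alpha^k=\tilde E\tilde\alpha^k$ and $\sum_k\alpha^k=\sum_k\tilde\alpha^k=p$. Explicitly,
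$$2K\alpha^k=\rho e_{k-1}+e_k+(1-\rho)e_{k+1},\qquad2K\tilde\alpha^k=(1-\rho)e_k+e_{k+1}+\rho e_{k+2}.$$
Because $K\ge3$, neither $k-1$ nor $k+2$ belongs to $\{k,k+1\}$. Hence $J_{1/2}(\alpha^k,\tilde\alpha^k)=\rho/(4K)$, and Lemma B.1 gives $V\ge\rho/4$.

**Upper bound.** The main point is that a uniform $p$ makes the row sums of the noise matrix observable. Fix $P$ and put $\kappa=\rho/(1-\rho)<1$. Every $Q\in\mathcal Q_P$ has $E_Q=(1-\rho)I+\rho S$ for a column stochastic matrix $S$. The equation $E_Qp=p'$ shows that the row sums of $S$ are
$$r_j=(Kp'_j-1+\rho)/\rho .$$
They do not depend on $Q$, and $\sum_jr_j=K$.

Take any finitely supported prior on $\mathcal Q_P$, and denote averages under it by a bar. At a fixed $x$, define
$$b=\frac a{1-\rho}=\eta+\kappa S\eta,\qquad t=\max_j\bar\eta_j>0,\qquad\ell_j=(b_j-\kappa r_jt)_+ .$$
These quantities do not depend on $Q$. For each $Q$, also define $u_j=(\eta_j-t)_+$ and $W=Su$. Since $0\le(S\eta)_j\le r_jt+W_j$ and $\eta_j\ge0$,
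$$\ell_j-\kappa W_j\le\eta_j\le b_j.\tag{8}$$
We claim that
$$\bar u_j\le\frac\kappa4\,r_j\bar\eta_j+\kappa\bar W_j.\tag{9}$$
There are three cases.

- If $t\ge b_j$, then $u_j=0$.
- If $t\le\ell_j$, then (8) gives $u_j=\eta_j-t+(t-\eta_j)_+\le\eta_j-t+\kappa W_j$. Averaging and using $\bar\eta_j\le t$ proves (9).
- If $\ell_j<t<b_j$, put $\omega=(b_j-t)/(b_j-\ell_j)\in(0,1)$. For every $z\le b_j$ we have $(z-t)_+\le\omega(z-\ell_j)_+$. By (8), therefore, $u_j\le\omega(\eta_j-\ell_j+\kappa W_j)$. Next, $\bar\eta_j\le t$ and $\ell_j\ge0$ give $\bar\eta_j-\ell_j\le\bar\eta_j(t-\ell_j)/t$. Hence
$$\bar u_j\le\frac{(b_j-t)(t-\ell_j)}{(b_j-\ell_j)\,t}\,\bar\eta_j+\kappa\bar W_j\le\frac{b_j-\ell_j}{4t}\,\bar\eta_j+\kappa\bar W_j .$$
Since $b_j-\ell_j\le\kappa r_jt$, this proves (9).

The columns of $S$ sum to one, so $\sum_jW_j=\sum_ju_j$. Summing (9) over $j$ and integrating over $x$ gives
$$(1-\kappa)\,\mathbb E\sum_j\bar u_j\le\frac\kappa4\sum_j\frac{r_j}K=\frac\kappa4 .$$
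Now consider the classifier that predicts $\arg\max_j\bar\eta_j$. Since $\max_j\eta_j-t\le\sum_ju_j$, its excess risk averaged over the prior is at most
$$\mathbb E\sum_j\bar u_j\le\frac{\kappa}{4(1-\kappa)}=\frac{\rho}{4(1-2\rho)}=:R_0 .$$

It remains to pass from priors to the worst case. We use Sion's (1958) minimax theorem: for a function that is affine and continuous in each argument on a product of compact convex sets, the minimum and maximum may be interchanged. The randomized classifiers form a convex, weakly compact subset of $L^2(P_X;\mathbb R^K)$, and each $\mathcal R_Q$ is affine and weakly continuous on it. Thus, for any finitely many $Q\in\mathcal Q_P$, the weakly closed sets $\{g:\mathcal R_Q(g)\le R_0\}$ have a common point. By compactness, all of these sets have a common point. ∎

#### B.2.2 The general case

We prove part (a). The argument also covers $K=2$.

**Upper bound.** Since $\delta+2q=1+\tau\ge1$, all $A,B\ge0$ satisfy
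$$\min\{A,B\}\le\delta A+2qB.\tag{10}$$

Let $\rho\le1/4$. The classifier $\arg\max_k(a_k-p_k'+p_k)$ minimizes $L$ and depends only on $p$ and $P_{X,Y'}$. By Lemma 2.3, its excess risk is at most $40\Phi$ under every $Q\in\mathcal Q_P$.

Now let $\rho>1/4$. Always predicting class 1 gives $V\le q$. Consider also the rule that predicts class 1 when $H\ge0$ and class 2 otherwise. We show that its excess risk is at most $\delta+2\theta$.

This is trivial if $\theta=1$. Otherwise either $K=2$ or $0<\tau<\gamma$, and in both cases $\lambda_Q>0$. Restricting predictions to $\{1,2\}$ costs at most $T$ at each point. If the rule chooses the less likely of these two classes, then (6) gives $|\eta_1-\eta_2|\le\delta+|\xi|/\lambda_Q$. So the excess risk is at most $\delta$ when $K=2$. When $0<\tau<\gamma$, it is at most
$$\tau+\delta+\frac{4\rho\tau}\gamma=\delta+\frac{(1+2\rho)\tau}{\gamma}\le\delta+2\theta .$$

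By (10), we conclude that
$$V\le\min\{q,\delta+2\theta\}\le q(3\delta+4\theta)\le16\,\Phi .$$

**Lower bound.** In Steps 1–3 we assume $\rho<1/2$.

*Step 1: one block of labels.* Take distinct labels $i,j$ and a nonempty set $G$ of other labels, with total probability $t\le p_j\le p_i$. Define two noise matrices on this block by the following flip probabilities. Labels that are not flipped stay unchanged.

| | $i\to j$ | $j\to i$ | $k\to i$, for $k\in G$ | $k\to j$, for $k\in G$ |
|---|---|---|---|---|
| $E$ | $\rho$ | $\rho(1-t/p_j)$ | $\rho$ | $0$ |
| $\tilde E$ | $\rho$ | $\rho$ | $0$ | $\rho$ |

Both $(Ep)_i$ and $(\tilde Ep)_i$ equal $(1-\rho)p_i+\rho p_j$. The coordinates in $G$ also agree, and both matrices preserve the mass of the block. Hence $Ep=\tilde Ep$ on the block.

Put
$$z=\frac{\rho t}{\gamma+\rho t/p_j},\qquad\alpha=p_je_i+(p_j-z)e_j,\qquad\tilde\alpha=(p_j-z)e_i+p_je_j .$$
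Then $\rho t\le z\le p_j$, so both vectors lie between $0$ and $p$. Moreover,
$$(E\alpha)_i-(\tilde E\tilde\alpha)_i=z(\gamma+\rho t/p_j)-\rho t=0 .$$
The vectors $E\alpha$ and $\tilde E\tilde\alpha$ are supported on $\{i,j\}$ and have the same total mass, so they are equal. Finally, $J_{1/2}(\alpha,\tilde\alpha)=z/2$.

Disjoint blocks can be used simultaneously, with all other labels left noise free. The resulting matrices are admissible, and Lemma B.1 bounds $V$ below by the sum of the values $z/2$.

*Step 2: the term $\theta$.* Use the blocks $(i,j,G)=(3l-2,\,3l-1,\,\{3l\})$ for $1\le l\le\lfloor K/3\rfloor$. Since $p$ is nonincreasing, $\sum_lp_{3l}\ge\tau/3$. Therefore
$$V\ge\rho\tau/6.\tag{11}$$
If $\tau>p_2$, then $\tau>q/2$, and (11) gives $V\ge\rho q/12$.

If $0<\tau\le p_2$, use the single block $(1,2,\{3,\dots,K\})$ instead. Here $p_2\ge q/2$ and $\gamma p_2+\rho\tau\le(\gamma+\tau)/2\le\max\{\gamma,\tau\}$. Thus
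$$V\ge\frac{\rho\tau p_2}{2(\gamma p_2+\rho\tau)}\ge\frac{\rho q\theta}4 .$$
In every case, including $\tau=0$,
$$V\ge\rho q\theta/12.\tag{12}$$

*Step 3: the term $\delta$.* If $p_1<1/2$, then $\delta=1+\tau-2q<\tau$, and (11) gives $V\ge\rho q\delta/6$.

Suppose that $p_1\ge1/2$. Take $E=(1-\rho)I+\rho p\mathbf 1^\top$ and $\tilde E=I$, both of which fix $p$. With $d=\rho\delta/2$, define for $k\ge2$
$$\alpha^k=\frac{p_k}2\big\{(1-d)e_1+(1+d)e_k\big\},\qquad\tilde\alpha^k=E\alpha^k=(1-\rho)\alpha^k+\rho p_k\,p .$$
Since $q/2\le p_1$, we have $\sum_k\alpha^k\le p$, and so $\sum_k\tilde\alpha^k\le Ep=p$. Coordinate $k$ of $\alpha^k$ exceeds every other coordinate by at least $dp_k$. On the other hand,
$$\tilde\alpha^k_1-\tilde\alpha^k_k=p_k\{\rho(p_1-p_k)-(1-\rho)d\}\ge dp_k .$$
Hence $J_{1/2}(\alpha^k,\tilde\alpha^k)\ge dp_k/2$, and Lemma B.1 gives $V\ge\rho q\delta/4$. In both cases,
$$V\ge\rho q\delta/6.\tag{13}$$

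*Step 4: conclusion.* For $\rho<1/2$, (12) and (13) give $\Phi\le18V$. For fixed $p$, the function $\rho\mapsto\Phi(\rho)$ is continuous, and $\Phi(\rho)\le2\Phi(1/2)$ on $[1/2,1]$. By monotonicity of $V$, every $\rho\ge1/2$ therefore satisfies
$$V(K,p,\rho)\ge\Phi(1/2)/18\ge\Phi(\rho)/36 .\qquad∎$$

## C A comparison of shifted ERM, peer loss and weighted ERM

The population peer risk of Liu and Guo (2020) for the 0–1 loss is
$$P(f(X)\ne Y')-\mathbb E\big[1-p'_{f(X)}\big].$$
Up to a constant, $L$ adds to it the term $-\mathbb E\,p_{f(X)}$. The two criteria thus agree when $p$ is uniform. For two balanced classes, they also have the same population minimizers as the weighted risk of Bakshi and Maity (2023), since all three compare $a_1$ with $p_1'$.

For two imbalanced classes with $p_1'\ne p_2'$, Liu and Guo (2020, Theorem 4) recover the Bayes classifier by giving the peer term the weight $1-(\det E_P)\,\delta/(p_1'-p_2')$. This weight depends on the unknown noise rates. In that setting, our criterion amounts to replacing $\det E_P$ by 1. For $\rho\le1/4$, Lemma 2.3 and Theorem 2.1 show that this choice and its extension (4) to any $K$ have the optimal order of worst-case excess risk.

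## D Technical results

**Proof of Lemma B.1.** Put $\alpha^0=p-\sum_{i\ge1}\alpha^i$ and $\tilde\alpha^0=p-\sum_{i\ge1}\tilde\alpha^i$. These vectors are nonnegative and satisfy $E\alpha^0=\tilde E\tilde\alpha^0$. Choose distinct points $x_0,\dots,x_N$ and define
$$Q(x_i,k,k')=\alpha^i_kE_{k'k},\qquad\tilde Q(x_i,k,k')=\tilde\alpha^i_k\tilde E_{k'k}.$$
Both distributions belong to $\mathcal P(K,p,\rho)$, and they have the same $(X,Y')$ marginal. For every $g$,
$$\mathcal R_Q(g)=\sum_{i=0}^N\sum_kg_k(x_i)\big(\|\alpha^i\|_\infty-\alpha^i_k\big),$$
and likewise for $\tilde Q$. The larger of the two excess risks is at least
$$w\mathcal R_Q(g)+(1-w)\mathcal R_{\tilde Q}(g)\ge\sum_{i=1}^NJ_w(\alpha^i,\tilde\alpha^i).\qquad∎$$

**Proof of Lemma B.2.** The identity $\mathbb ET=\tau$ follows from $\mathbb E\eta=p$. By Jensen's inequality,
$$\mathbb E|v_k|\le\mathbb E\big|\mathbb 1\{Y=k\}-p_k\big|=2p_k(1-p_k).$$
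Summing gives $\mathbb EU\le2\tau$ and $\mathbb E\|v\|_1\le2p_1q+2q\le4q$.

Let $h_k=E_{1k}-E_{2k}$, so that $H=\sum_kh_kv_k$. Both $h_1$ and $-h_2$ lie in $[1-2\rho,1]$, and $|h_k|\le\rho$ for $k\ge3$. Put $\lambda_Q=(h_1-h_2)/2$ and $h_0=(h_1+h_2)/2$. Then $\lambda_Q\in[1-2\rho,1]$ and $|h_0|\le\rho$. Since $\sum_kv_k=0$,
$$H=\lambda_Q(v_1-v_2)+\sum_{k\ge3}(h_k-h_0)v_k,$$
which gives (6). For $K=2$, we have $\lambda_Q=1-E_{12}-E_{21}=\det E$. ∎

**Proof of Lemma 2.3.** Put $s=a-p'+p=\eta+(E-I)v$, so that $L(f)=1-\mathbb E\,s_{f(X)}(X)$. At a fixed $x$, let
$$j=f_P^\star(x),\qquad k=f(x),\qquad d=\eta_j-\eta_k\ge0,\qquad D=s_j-s_k .$$
Then $\mathbb Ed=\mathcal R_P(f)$ and $\mathbb ED=L(f)-L(f_P^\star)$. By (5), $D\ge d-2\rho\|v\|_1$, and so
$$d-2D\le4\rho\|v\|_1-d.\tag{14}$$
We claim that also
$$d-2D\le4\rho(\delta+2U+T).\tag{15}$$
This is clear if $j=k$.

If $\{j,k\}=\{1,2\}$, then (6) gives
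$$s_1-s_2=H+\delta=\lambda_P(\eta_1-\eta_2)+(1-\lambda_P)\delta+\xi .$$
Since $\lambda_P\ge1/2$ and $0\le1-\lambda_P\le2\rho$, we get $D\ge d/2-2\rho(\delta+U)$. This implies (15).

In the remaining case one of $j,k$ is at least 3, so $|\eta_1-\eta_2|\le\eta_j\le d+T$. Hence $|v_1-v_2|\le d+T+\delta$, while $|v_1+v_2|\le U$. It follows that
$$\|v\|_1=\max\{|v_1-v_2|,|v_1+v_2|\}+U\le d+T+\delta+2U .$$
Substituting this into (14) and using $4\rho\le1$ proves (15).

Now take expectations in (14) and (15). Lemma B.2, inequality (10) and $\tau\le\theta$ give
$$\mathbb E(d-2D)\le\min\{16\rho q,\ 4\rho(\delta+5\tau)\}\le\rho q(24\delta+40\tau)\le40\,\Phi .$$
This is the first assertion.

For the second, $L(\hat f)-L(f^\star_P)\le2\max_{f\in\mathcal F}|L_n(f)-L(f)|$. Replacing $\hat p'$ by $p'$ changes $L_n$ by at most $\|\hat p'-p'\|_2$, whose mean is at most $n^{-1/2}$. After this replacement, the summands are independent and lie in $[-1,2]$. Hoeffding's maximal inequality gives
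$$\mathbb E\max_{f\in\mathcal F}|L_n(f)-L(f)|\le3\sqrt{\frac{\log(2|\mathcal F|)}{2n}}+\frac1{\sqrt n}\le\frac72\sqrt{\frac{\log(2|\mathcal F|)}n}.$$
Together with the first assertion, this completes the proof. ∎

**Proof of Proposition 2.2.** Suppose that (3) holds. For $Q\in\mathcal Q_P$, put $A=E_Q^{-1}E_P-I$. Then $Ap=0$, so $\eta^Q=\eta+A(\eta-p)$. If $E_Q$ is close enough to $E_P$, the $\ell_1$ operator norm of $A$ is at most $c_0$. Each difference $\eta_j-\eta_k$ then changes by at most $c_0\|\eta-p\|_1$. By (3), $f_P^\star$ is a Bayes classifier for $Q$.

Conversely, suppose that $f$ is Bayes for all $Q\in\mathcal Q_P$ with $E_Q$ near $E_P$. For $j\ne k$ and $\sigma\in\{-1,1\}^K$, put
$$A=\varepsilon\,(e_k-e_j)\big(\sigma-(\sigma^\top p)\mathbf 1\big)^\top .$$
Then $\mathbf 1^\top A=0$ and $Ap=0$. Define $Q$ by
$$Q_X=P_X,\qquad\eta^Q=(I+A)\eta,\qquad E_Q=E_P(I+A)^{-1}.$$
For small $\varepsilon>0$, the assumptions on $P$ ensure that $\eta^Q$ is a probability vector and that $E_Q$ is admissible and near $E_P$. One value of $\varepsilon$ works for all of the finitely many triples $(j,k,\sigma)$. Since $\mathbb E\eta^Q=p$ and $E_Q\eta^Q=E_P\eta$, we have $Q\in\mathcal Q_P$.

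Here $\eta^Q=\eta+\varepsilon\,\sigma^\top(\eta-p)\,(e_k-e_j)$. On $\{f=j\}$, optimality of $f$ under $Q$ therefore gives
$$\eta_j-\eta_k\ge2\varepsilon\,\sigma^\top(\eta-p)\quad\text{almost surely.}$$
Maximizing over $\sigma$ and minimizing over $k\ne j$ proves (3) with $c_0=2\varepsilon$. ∎
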